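\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\NN}{{\llbracket N\rrbracket}}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathsf W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bZ}{\boldsymbol Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\begin{document}
\title[The price of reweighting]{The price of reweighting in semidefinite rank-one tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider completing an $m\times\dots\times m$ rank-one tensor of fixed order $d\ge3$ with entries $\pm1$. Cifuentes and Li showed that a reweighted semidefinite program (SDP) succeeds when the observation mask satisfies square (S) or generalized square (GS) propagation. We determine how unequal the weights have to be. For the worst mask, the best ratio between the largest and smallest weight is $\exp(m^{\lfloor d/2\rfloor+o(1)})$ under S-propagation and $\exp(m^{d/2+o(1)})$ under GS-propagation. The GS lower bound, and the S lower bound for even $d$, hold on masks with bounded condition number. On these masks the penalized SDP for noisy data fails for every penalty parameter, unless its weights are similarly unequal. For each fixed level of the Lasserre hierarchy, the masks can be chosen so that a feasible point fits all observations to accuracy $\exp(-m^{d/2-o(1)})$ and yet estimates almost every entry by zero. This exponent is also optimal.
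\end{abstract}
\maketitle

\section{Introduction}

A rank-one tensor can be determined by very few of its entries, and one would like a convex program to find the others. Cifuentes and Li \cite{CL} study this question for deterministic observation masks. Their SDP minimizes the trace of a moment matrix. It is tight, and a penalized version is stable under noise, when the mask satisfies a condition called square restricted (SR) propagation.

They also treat two weaker conditions, S-propagation and GS-propagation, by replacing the trace with a weighted sum of diagonal entries \cite[Theorems 4 and 5]{CL}. Under GS-propagation, suitable weights are shown to exist. Under S-propagation, they come from an algorithm with a parameter that must be sufficiently small. Neither theorem bounds the weights.

How unequal must the weights be? If a polynomial ratio were enough, the reweighted SDP would be about as usable as the original one. Failing that, one might expect the ratio to be controlled by the conditioning of the completion problem. We show that both expectations are wrong, and we find the correct exponents.

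\subsection*{Contributions}
Fix $d\ge3$ and consider rank-one sign tensors with $N=m^d$ entries. Theorem~\ref{thm:main} shows that, in the worst case, the ratio between the largest and smallest weight has
\[
m^{\lfloor d/2\rfloor+o(1)}\ \text{digits under S},\qquad
m^{d/2+o(1)}\ \text{digits under GS}.
\]
The lower bounds apply to every choice of weights, including weights that depend on the unknown tensor.

Theorem~\ref{thm:hard} shows that ill-conditioning is not the cause. It gives masks satisfying GS-propagation (S-propagation if $d$ is even) on which a simple estimator amplifies small relative noise by only a constant. On the same masks, a prescribed level of the Lasserre hierarchy has a feasible point whose error is amplified by $\exp(N^{1/2-o(1)})$. The level is fixed as $m$ grows, and the mask depends on it. For comparison, every mask with unique recovery has condition number at most $\exp(O(m))$.

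Theorem~\ref{thm:noisy} gives the consequence for noisy completion on these masks. Whatever the data and the penalty, the penalized SDP puts almost none of its trace on almost all entries, unless the weight ratio is at least $\exp(N^{1/2-o(1)})$. So the stability guarantee of \cite[Theorem 6]{CL} does not extend from SR to GS with weights of moderate ratio.

The masks come from a parity circuit of constant width and depth nearly $\sqrt N$. We construct pseudomoments whose error grows geometrically along the circuit. We then hash the circuit into $m$ indices per mode.

\subsection*{Related works}
Cosse and Demanet \cite{CD} prove that the second Lasserre level stably completes rank-one matrices. For tensors, error bounds linear in the noise are given by Zhang, Dumitriu and Nie \cite{ZDN} for a recursive algorithm, and by a revised version of \cite{CL} under SR-propagation. We know of no earlier bounds on the weight ratio.

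Lower bounds for sums of squares in tensor completion \cite{BM} derive from those of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for random parity equations; see \cite{ZRL} for the sharp degree. In those instances the relaxation fails on exact data. In ours it succeeds on exact data, and the obstruction is numerical. We use their method of controlling short sums of equations by expansion and splitting the moment matrix into blocks.

Large coefficients in sum-of-squares proofs were found by O'Donnell \cite{OD}, Raghavendra and Weitz \cite{RW} and Hakoniemi \cite{Hak}, for specially designed polynomial systems. G\"o\"os et al.\ \cite{GHJ} prove exponential coefficient bounds for Sherali--Adams proofs of formulas with narrow resolution refutations, by compounding a constant loss over many stages. Section~\ref{s:layered} shares this plan, but needs a different mechanism to keep a moment matrix positive semidefinite under parity constraints. Reusing variables to fit a deep instance into a small one is the hardness condensation idea of Razborov \cite{Raz}, applied to layered parity systems by Berkholz and Nordstr\"om \cite{BN}. Our circuit is designed so that this step keeps the order $d$ and loses nothing in the exponent.

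\subsection*{Notation}
Throughout, $d\ge3$ is fixed and $m\to\infty$. Let $h=\lfloor d/2\rfloor$, $N=m^d$ and $\NN=[m]^d$. An \emph{index} is an element of $[d]\times[m]$, and its first coordinate is its \emph{mode}. We view a tuple $\alpha\in\NN$ as a set with one index in each mode. The sum of sets is their symmetric difference, spans are over $\mathbb F_2$, and $\Sigma F$ is the sum of a family $F$.

\section{Reweighted relaxations and main theorems}

In this section we recall the conditions and relaxations of \cite{CL}, and then state our results.

\subsection{Propagation conditions}
Four distinct tuples form a \emph{generalized square} if their sum is empty. They form a \emph{square} $\{\alpha_1,\alpha_2;\alpha_3,\alpha_4\}$ if
\begin{equation}\label{eq:square}
\{(\alpha_1)_k,(\alpha_2)_k\}=\{(\alpha_3)_k,(\alpha_4)_k\}\qquad\text{for all }k\in[d].
\end{equation}
If \eqref{eq:square} holds for tuples that are not distinct, then $\{\alpha_1,\alpha_2\}=\{\alpha_3,\alpha_4\}$.

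Start from a mask $\Omega\subseteq\NN$, and add the fourth tuple of a square whenever three are present. The mask satisfies \emph{S-propagation} if this process reaches all of $\NN$. \emph{GS-propagation} is defined in the same way with generalized squares.

We call $\Omega$ \emph{$\kappa$-conditioned} if
\[
\max_{\beta\in\NN}|\theta(\beta)|\le\kappa\max_{\alpha\in\Omega}|\theta(\alpha)|
\qquad\text{for every function }\theta(\beta)=\sum_{k}\theta_{k,\beta_k}.
\]
Suppose such a mask satisfies GS-propagation, and a rank-one tensor with nonzero entries is observed with relative errors at most $\epsilon\le1/2$. Propagation recovers the signs, and a linear program fits the logarithms of the absolute values. Every entry is then recovered with relative error $O_\kappa(\epsilon)$. By Cramer's rule and Hadamard's inequality, any mask that determines $\theta$ is $\kappa$-conditioned with $\kappa=dm\cdot d^{dm/2}$.

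\subsection{Relaxations}
Let $\mathcal K$ be the set of matrices
\[
\bX=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0
\]
indexed by $\{\emptyset\}\cup\NN$, with $X_{\alpha_1\alpha_2}=X_{\alpha_3\alpha_4}$ for every square. Given weights $w_\beta>0$, the relaxation for exact completion of a rank-one tensor $T$ is
\begin{equation}\label{eq:E}\tag{SDP-E$^w$}
\min_{\bX\in\mathcal K}\ \sum_\beta w_\beta X_{\beta\beta}
\quad\text{s.t.}\quad x_\alpha=T_\alpha,\ \ X_{\alpha\alpha}=T_\alpha^2\quad(\alpha\in\Omega).
\end{equation}
It is \emph{tight} if its only optimal solution is $x=T$, $X=xx^T$. For noisy data $T^\epsilon$ and a penalty $C\ge0$ we consider
\begin{equation}\label{eq:N}\tag{SDP-N$^w$}
\min_{\bX\in\mathcal K}\ \sum_\beta w_\beta X_{\beta\beta}
+C\sum_{\alpha\in\Omega}\bigl(X_{\alpha\alpha}-2T^\epsilon_\alpha x_\alpha+(T^\epsilon_\alpha)^2\bigr).
\end{equation}
The noisy relaxation of \cite{CL} is the case $w\equiv1$.

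Let $\range(w)=\max w/\min w$. Let $\WW(\Omega)$ be the infimum of $\range(w)$ over the weights that make \eqref{eq:E} tight for the all-ones tensor. Zero weights would not help: weights on $\Omega$ are irrelevant, and a zero weight elsewhere destroys uniqueness.

The choice of tensor matters little. If $T$ has nonzero entries, dividing row and column $\beta$ by $T_\beta$ preserves $\mathcal K$. It turns \eqref{eq:E} into the all-ones problem with weights $w_\beta T_\beta^2$. Hence the optimal range equals $\WW(\Omega)$ for every rank-one sign tensor, and in general is within a factor $(\max|T_\beta|/\min|T_\beta|)^2$ of it.

A \emph{pseudomoment vector of level $D$} on a finite set $V$ is a real function $\Psi$ on subsets of size at most $2D$ such that
\[
\Psi(\emptyset)=1,\qquad \bigl(\Psi(A+A')\bigr)_{|A|,|A'|\le D}\succeq0.
\]
These are the feasible points of level $D$ of the Lasserre hierarchy for $u\in\{\pm1\}^V$, where $\Psi(A)$ stands for $u^A=\prod_{v\in A}u_v$. Take $V=[d]\times[m]$ and $D\ge d$. Then $\Psi(\beta)$ is an estimate of entry $\beta$, and $2-2\Psi(\beta)$ is the relaxed squared error against the all-ones tensor. We call $\beta$ \emph{isolated} if $\Psi(\beta)=0$ and $\Psi(\beta+\gamma)=0$ for all tuples $\gamma\ne\beta$.

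\subsection{Main theorems}

\begin{theorem}\label{thm:main}
For every fixed $d\ge3$,
\[
\max_{\Omega\text{ satisfies S}}\log\WW(\Omega)=m^{\lfloor d/2\rfloor+o(1)},\qquad
\max_{\Omega\text{ satisfies GS}}\log\WW(\Omega)=m^{d/2+o(1)}.
\]
For $d=3$ there are masks that satisfy S-propagation, have the minimum possible size $3m-2$, and have $\WW(\Omega)\ge e^{cm}$ for a constant $c>0$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $D\ge d\ge3$ and $0<\eta\le1/10$. There is $c>0$ such that, for all large $m$, some mask $\Omega$ and some pseudomoment vector $\Psi$ of level $D$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Omega$ satisfies GS-propagation, and S-propagation if $d$ is even.
\item $\Omega$ is $\kappa$-conditioned, where $\kappa$ depends only on $d$.
\item $\Psi(\alpha)\ge1-\exp(-cN^{1/2-\eta})$ for all $\alpha\in\Omega$.
\item The set $U$ of isolated tuples has size $(1-o(1))N$.
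\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:upper} below, the exponent $1/2$ in (c) cannot be increased.

\begin{theorem}\label{thm:noisy}
Let $\Omega,U,c,\eta$ be as in Theorem~\ref{thm:hard}, let $m$ be large, and put $\delta=\exp(-cN^{1/2-\eta}/3)$. For any data, weights and penalty, every optimal solution $\bX$ of \eqref{eq:E} or \eqref{eq:N} satisfies
\[
\sum_{\beta\in U}X_{\beta\beta}\le\delta\,\range(w)\,\tr X.
\]
Moreover, some feasible $\bX'$ has objective value at most $1+\delta$ times the optimum and has $|x'_\beta|\le\sqrt\delta\,|x_\beta|$ for all $\beta\in U$.
\end{theorem}

A sign tensor has a fraction $1-o(1)$ of its trace on $U$, so the first statement rules out recovery when $\range(w)=o(1/\delta)$. For larger ranges we do not claim that the exact optimizer fails. The second statement says that solving the SDP to relative accuracy $\delta$ is still not enough.

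\section{Upper bounds under propagation}

In this section we bound $\WW(\Omega)$ from above. We first bound the growth of distances under propagation, and then obtain weights by duality.

\subsection{Compatible pseudometrics}
A pseudometric $\rho$ on $\NN$ is \emph{compatible} if $\rho(\alpha_1,\alpha_2)=\rho(\alpha_3,\alpha_4)$ whenever \eqref{eq:square} holds. Fix $\alpha_0\in\Omega$ and write $r(\beta)=\rho(\beta,\alpha_0)$.

\begin{lemma}\label{lem:metric}
Every compatible pseudometric satisfies $\max_\NN r\le\Lambda\max_\Omega r$, where $\log\Lambda=O(m^h\log m)$ under S-propagation and $\log\Lambda=O(m^{d/2}\log^{3/2}m)$ under GS-propagation.
\end{lemma}

\begin{proof}
Fix any $t_0>\max_\Omega r$. It suffices to show $\max r\le\Lambda t_0$. We write tuples in blocks, according to a partition of the modes.

\emph{S-propagation.} For each set $A$ of at most $h$ modes, define a graph $G_A(t)$ on $[m]^A$. It joins $x$ and $x'$ if $r(x,z)\le t$ and $r(x',z)\le t$ for some $z$. These graphs grow with $t$ and have at most $2^dm^h$ components in total. So for some $t=(3N)^jt_0$ with $0\le j\le2^dm^h$, no component changes between $t$ and $3Nt$.

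Let $Q$ be the set of tuples reachable from $\Omega$ by moves $(x,y)\to(x',y)$ along edges of the graphs $G_A(t)$. Since $\rho((x',y),(x,z))=\rho((x,y),(x',z))$, a move increases $r$ by at most $2t$. Hence $r\le3Nt$ on $Q$.

Every square consists of tuples $(x,z),(x',z),(x,y),(x',y)$ for some $A$ with $|A|\le h$, and any of its tuples can be listed last. If the first three lie in $Q$, then $x,x'$ are adjacent in $G_A(3Nt)$. They are therefore connected in $G_A(t)$, and the fourth tuple lies in $Q$. Thus $Q=\NN$, which proves the bound.

\emph{GS-propagation.} Any generalized square can be written as
\[
\beta=(x,y,z),\quad\alpha_1=(x,b,c),\quad\alpha_2=(a,y,c),\quad\alpha_3=(a,b,z),
\]
with some blocks possibly empty. By compatibility and the triangle inequality through $(a,b,c)$,
\[
\rho(\beta,\alpha_1)=\rho((x,y,c),(x,b,z))\le\rho(\alpha_1,\alpha_2)+\rho(\alpha_1,\alpha_3).
\]
So $r(\beta)\le5\max_ir(\alpha_i)$. Suppose that $\max r>(20N)^Lt_0$. For $j\in[L]$, let $\beta_j$ be the first propagated tuple with $r(\beta_j)>(20N)^jt_0$. The numbers $r_j=r(\beta_j)$ satisfy $r_{j+1}>4Nr_j$. It remains to show $L=O(\sqrt{N\log N})$.

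Call a pair of tuples an \emph{edge of color $j$} if its distance lies in $[r_j/2,2r_j]$. Its ends are not joined by a path of smaller colors, because a simple such path has length less than $2Nr_{j-1}<r_j/2$.

Let $\beta^A$ be the tuple equal to $\beta$ on the modes in $A$ and to $\alpha_0$ elsewhere. Suppose that $i<j$ and that $\beta_i,\beta_j$ agree outside $A$. Let $o$ equal $\alpha_0$ on $A$ and $\beta_i$ elsewhere. Then $\rho(\beta_i^A,o)=r_i$ and $\rho(\beta_j^A,o)=r_j$, so
\begin{equation}\label{eq:color}
\{\beta_i^A,\beta_j^A\}\text{ is an edge of color }j.
\end{equation}

Take disjoint sets $A,B$ of $h$ modes each. Discard $j$ if some earlier $\beta_i$ agrees with $\beta_j$ outside $A$. Choosing one edge \eqref{eq:color} for each such $j$ gives edges of distinct colors on $m^h$ vertices. They form a forest, so fewer than $m^h$ values are discarded. Do the same for $B$.

Sort the remaining tuples into $\mu=m^{d-2h}$ groups according to their part outside $A\cup B$. Within a group, the $A$-parts $x_j$ are distinct, and so are the $B$-parts $y_j$. For $i<j$ in one group, apply \eqref{eq:color} to $A\cup B$ and use compatibility. This gives an edge of color $j$ between $(x_i,y_j)$ and $(x_j,y_i)$, where any leftover mode is filled from $\alpha_0$. These edges lie on $m^{2h}$ vertices, and those of one color form a matching.

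Insert these edges color by color. Each joins two components of the graph of smaller colors; charge it to its end in the smaller component, breaking ties arbitrarily. A vertex is charged at most once per color, and its component then at least doubles. So the group sizes $L_1,\dots,L_\mu$ satisfy $\sum_s\binom{L_s}2\le m^{2h}\log_2N$. By Cauchy--Schwarz,
\[
L\le2m^h+\mu+\sqrt{2N\log_2N}.\qedhere
\]
\end{proof}

\subsection{Construction of the weights}

\begin{proposition}\label{prop:upper}
Let $\Omega$ satisfy S- or GS-propagation, with $\Lambda$ as in Lemma~\ref{lem:metric}. Then $\WW(\Omega)\le1+2N\Lambda^2$. Also, every pseudomoment vector of level at least $d$ satisfies
\[
\max_{\beta\in\NN}(1-\Psi(\beta))\le(2\Lambda+1)^2\max_{\alpha\in\Omega}(1-\Psi(\alpha)).
\]
\end{proposition}

\begin{proof}
Let $\bX$ be feasible for \eqref{eq:E} with the all-ones tensor, and let $s=\max_\beta X_{\beta\beta}-1\ge0$. The matrix $X-xx^T\succeq0$ has zero diagonal on $\Omega$, so $X_{\alpha\beta}=x_\beta$ for $\alpha\in\Omega$.

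Raise every diagonal entry of $X$ to $1+s$. The distances between Gram vectors of the resulting matrix form a compatible pseudometric, with $r^2\le2s$ on $\Omega$ and $r(\beta)^2\ge2(1-x_\beta)$ everywhere. Lemma~\ref{lem:metric} gives
\[
\sum_\beta2(1-x_\beta)\le2N\Lambda^2\max_p\sum_\beta p_\beta(X_{\beta\beta}-1),
\]
where $p$ ranges over probability vectors. For fixed $p$, the difference of the two sides is affine in $\bX$. It is also affine in $p$, and the simplex is compact. By the minimax theorem \cite{Sion}, a single $p$ works for all feasible $\bX$. With $w_\beta=1+2N\Lambda^2p_\beta$ we obtain
\[
\sum_\beta w_\beta(X_{\beta\beta}-1)\ge\sum_\beta(X_{\beta\beta}-2x_\beta+1)=\tr(X-xx^T)+\|x-\mathbf1\|^2.
\]
So the relaxation is tight.

For the last statement, take unit Gram vectors $v_A$ of $(\Psi(A+A'))$, and let $\varepsilon=\max_\Omega(1-\Psi)$. Their distances are compatible, and $\|v_\alpha-v_\emptyset\|\le\sqrt{2\varepsilon}$ on $\Omega$. Lemma~\ref{lem:metric} gives $\|v_\beta-v_\emptyset\|\le(2\Lambda+1)\sqrt{2\varepsilon}$.
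\end{proof}

\section{Pseudomoments for layered parity systems}\label{s:layered}

In this section we build pseudomoments that obey a system of local parity relations, are exponentially close to $1$ in the first layers, and vanish in the last layers except on relations. We first introduce reduced forms and state the result. We then prove two lemmas and combine them.

\subsection{Reduced forms and main proposition}
Let $V$ be a finite set divided into layers $0,1,2,\dots$, each of size at most $\nu$. Write $\ell(v)$ for the layer of $v$. Distance means difference of layers. The \emph{$b$-clusters} of a set are obtained by sorting it by layer and cutting at each gap larger than $b$.

Fix positive integers $D$ and $b$. A \emph{local system} is a family $\cR\ni\emptyset$ of subsets of $V$ of size at most $4D$, called \emph{relations}, such that:
\begin{enumerate}[label=(R\arabic*)]
\item if $R,R'\in\cR$ and $|R+R'|\le4D$, then $R+R'\in\cR$;
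\item every $b$-cluster of a relation is a relation.
\end{enumerate}
For sets of size at most $2D$, write $S\equiv S'$ if $S+S'\in\cR$. This is an equivalence relation by (R1).

Give the elements of $V$ costs in $(1,1+1/|V|)$ with distinct subset sums. The \emph{reduced form} $S^*$ is the cheapest set equivalent to $S$, and $S$ is \emph{reduced} if $S=S^*$. Note that $|S^*|\le|S|$. Put $b_1=4Db$ and $b_2=2b_1+b$.

\begin{lemma}\label{lem:reduced}
For sets of size at most $2D$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every element of $S^*$ is within distance $b_1$ of $S$.
\item Subsets of reduced sets are reduced.
\item If $S_1,S_2$ are more than $b_2$ apart and $|S_1\cup S_2|\le2D$, then $(S_1\cup S_2)^*=S_1^*\cup S_2^*$, and $S_1^*,S_2^*$ are more than $b$ apart.
\item If $\sum_i|S_i|\le2D$, then $\sum_iS_i\equiv\sum_iS_i^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
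(i) A $b$-cluster of $S+S^*$ that misses $S$ is a relation contained in $S^*$, and deleting it would lower the cost. So every cluster meets $S$, and it has diameter less than $4Db$.

(ii) If $S'\subseteq S$ is not reduced, then $(S\setminus S')+S'^*$ is equivalent to $S$ and cheaper.

(iii) By (i), $(S_1\cup S_2)^*=S_1'\cup S_2'$ with $S_j'$ within distance $b_1$ of $S_j$. The sets $S_1\cup S_1'$ and $S_2\cup S_2'$ are more than $b$ apart. So $S_j+S_j'$ is a union of clusters of a relation, and $S_j'\equiv S_j$. Also $S_1^*\cup S_2^*\equiv S_1\cup S_2$ by (R1). Comparing costs gives $S_j'=S_j^*$.

(iv) Add the relations $S_i+S_i^*$ one at a time, using (R1).
\end{proof}

\begin{proposition}\label{prop:amplify}
There is $H=H(D,b,\nu)$ with the following property. For every local system and every integer $L\ge1$, there is a pseudomoment vector $\Phi$ of level $D$ on $V$ such that, for $|S|\le2D$:
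\begin{enumerate}[label=(\alph*)]
\item $\Phi(S)=1$ if $S\in\cR$;
\item $\Phi(S)\ge1-2^{(b_1+2-L)/H}$ if $S$ lies in layers $0,1,2$;
\item $\Phi(S)=0$ if $S^*$ meets a layer $\ge L$.
\end{enumerate}
\end{proposition}

We will average functionals that equal $1$ before some layer $t$ and are nearly unbiased after it. Each one fails to be positive only near $t$. Functionals with smaller $t$ repair this failure, even though they receive less mass.

\subsection{A single transition}
For $a\in[0,1]^V$, define a linear functional on polynomials of degree at most $2D$, modulo $u_v^2=1$, by
\[
\varphi_a(u^S)=\prod_{v\in S^*}a_v.
\]
Let $\mathcal B$ be the family of reduced sets of size at most $D$, and let $f$ have degree at most $D$. By Lemma~\ref{lem:reduced}(iv), replacing each monomial $u^S$ of $f$ by $u^{S^*}$ changes no value $\varphi_a(f^2)$. So assume $f=\sum_{S\in\mathcal B}f_Su^S$. By Lemma~\ref{lem:reduced}(ii) we can expand
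\[
f=\sum_{S\in\mathcal B}c_S(a)\,\psi_S,\qquad\psi_S=\prod_{v\in S}(u_v-a_v),
\]
where each $c_S$ is a polynomial in $a$ of degree at most $D$. Let $\ell(S)$ be the lowest layer of $S$, with $\ell(\emptyset)=\infty$. Set
\[
B=2Db_2+b_1,\quad\Delta=\bigl((2B+1)D\nu+1\bigr)^D,\quad K=4^D\Delta,\quad\tau=\frac1{2K}.
\]

\begin{lemma}\label{lem:wall}
If $a=1$ on layers $<t$ and $a\le\tau$ on layers $\ge t$, then
\[
\varphi_a(f^2)\ge\frac12\sum_{\ell(S)\ge t+2B}c_S(a)^2-K\sum_{t-B\le\ell(S)<t+2B}c_S(a)^2.
\]
\end{lemma}

\begin{proof}
Let $G_{SS'}=\varphi_a(\psi_S\psi_{S'})$ for $S,S'\in\mathcal B$. Expanding the product gives $|G_{SS'}|\le4^D$. By Lemma~\ref{lem:reduced}(iii),
\[
G_{SS'}=\prod_P\varphi_a(\psi_{S\cap P}\psi_{S'\cap P}),
\]
where $P$ runs over the $b_2$-clusters of $S\cup S'$. Each has diameter less than $2Db_2$.

For a nonempty reduced set $Q$, Lemma~\ref{lem:reduced}(ii) gives $\varphi_a(\psi_Q)=\prod_{v\in Q}(a_v-a_v)=0$. So $G_{SS'}=0$ unless every $P$ meets both $S$ and $S'$. In that case $S'$ lies within distance $B$ of $S$. Hence each row of $G$ has at most $\Delta$ positions that can be nonzero, including the diagonal.

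Suppose $\ell(S)<t-B$, and let $P$ contain a lowest element of $S$. All subsets of $P$ have reduced forms in layers $<t$. On these variables $\varphi_a$ is evaluation at $u=\mathbf1$, where $\psi_{S\cap P}$ vanishes. So row $S$ is zero.

Suppose $\ell(S)\ge t+2B$ and $S'$ lies within distance $B$ of $S$. Then $a\le\tau$ on $S\cup S'$ and on $(S+S')^*$. In the expansion of $\psi_S\psi_{S'}$, the leading term $u^{S+S'}$ has value $1$ if $S=S'$. Otherwise it has value at most $\tau$, since distinct reduced sets are inequivalent. Every other term has a factor $a_v\le\tau$. So $G_{SS'}$ is within $4^D\tau$ of the corresponding entry of the identity.

The lemma now follows from $c^TGc\ge\sum_S\bigl(G_{SS}-\sum_{S'\ne S}|G_{SS'}|\bigr)c_S^2$.
\end{proof}

\subsection{Moving the transition}
Let $H=2^q$, with $q$ to be chosen, and let $\sigma=\tau/(q+1)$. For each dyadic interval $I=[j2^i,(j+1)2^i)\subset\mathbb Z$ of length at most $H$, draw an independent uniform $\xi_I\in[0,\sigma]$. For every integer $t\le L$, define
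\[
a^t_v=\begin{cases}
1,&\ell(v)<t,\\
1-\prod_{I\ni\ell(v)}(1-\xi_I),&t\le\ell(v)<L,\\
0,&\ell(v)\ge L.
\end{cases}
\]
Each layer lies in $q+1$ intervals, so $a^t$ satisfies the hypothesis of Lemma~\ref{lem:wall}. As in the Rademacher--Menshov inequality, dyadic intervals let us move $t$ by $H$ at a cost polynomial in $\log H$.

\begin{lemma}\label{lem:move}
Let $A_q=(2q+3)^D(8/\sigma)^{2D}$. For any polynomial $c$ of degree at most $D$ and any $t-H\le t'\le t\le L$,
\[
\EE\,c(a^t)^2\le A_q\,\EE\,c(a^{t'})^2.
\]
\end{lemma}

\begin{proof}
Partition $[t',t)$ into dyadic intervals $I_1,\dots,I_s$ with $s\le2q+2$, and condition on all other variables $\xi_I$. Each $a^{t'}_v$ depends on at most one of $\xi_{I_1},\dots,\xi_{I_s}$, and does so affinely. So $c(a^{t'})=p(\xi_{I_1},\dots,\xi_{I_s})$ with $\deg p\le D$. Setting these variables to $1$ turns $a^{t'}$ into $a^t$. Thus $c(a^t)=p(1,\dots,1)$.

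The Legendre polynomials satisfy $|P_j(y)|\le(2y)^j$ for $y\ge1$. So the orthonormal polynomial of degree $j$ for the uniform law on $[0,\sigma]$ has absolute value at most $\sqrt{2j+1}\,(4/\sigma)^j\le(8/\sigma)^j$ at the point $1$. Expand $p$ in products of these polynomials. There are at most $(s+1)^D$ products of degree at most $D$, so Cauchy--Schwarz gives $p(1,\dots,1)^2\le A_q\EE\,p^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amplify}}
Since $A_q$ is a polynomial in $q$, we can choose $q$ with $H-3B\ge12BKA_q$. For integers $t\le L$, let $\lambda_t=(1-2^{-1/H})2^{(t-L)/H}$. These numbers sum to $1$. Define
\[
\Phi(S)=\sum_{t\le L}\lambda_t\,\EE\,\varphi_{a^t}(u^S).
\]
Properties (a) and (c) hold term by term. For (b), all terms are nonnegative, and $\varphi_{a^t}(u^S)=1$ when $t>b_1+2$.

It remains to show $\sum_t\lambda_t\EE\,\varphi_{a^t}(f^2)\ge0$. Apply Lemma~\ref{lem:wall} and collect the terms belonging to one nonempty $S$. Put $s=\ell(S)$ and $e_t=\lambda_t\EE\,c_S(a^t)^2$. These terms sum to
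\[
\frac12\sum_{t'\le s-2B}e_{t'}-K\sum_{s-2B<t\le s+B}e_t,
\]
with both sums restricted to values at most $L$. Let $t$ occur in the second sum. For every $t'\in[s+B-H,s-2B]$ we have $t-H\le t'<t$, so $\lambda_t\le2\lambda_{t'}$, and Lemma~\ref{lem:move} gives $e_t\le2A_qe_{t'}$. Averaging over $t'$ shows that the subtracted quantity is at most
\[
\frac{6BKA_q}{H-3B}\sum_{t'\le s-2B}e_{t'}\le\frac12\sum_{t'\le s-2B}e_{t'}.
\]
So every $S$ makes a nonnegative contribution. \qed

\section{Well-conditioned masks with unstable relaxations}

In this section we prove Theorem~\ref{thm:hard}. We first build a circuit of tuples on a large set of indices, and then study its short sums. The last part hashes the indices into $[d]\times[m]$.

Fix $D,\eta$ as in the theorem, and put
\[
s_0=\lceil2D/\eta\rceil,\quad D'=2s_0,\quad b=204D',\quad g=2b,\quad L=\lfloor N^{1/2-\eta}\rfloor.
\]
We will apply Section~\ref{s:layered} at level $D'$, so $b_1=4D'b$ and $b_2=2b_1+b$. Implicit constants may depend on $d,D,\eta$.

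\subsection{The circuit}
Divide the modes into groups of sizes $h,h,1$ if $d$ is odd, and $1,h-1,1,h-1$ if $d$ is even. We write a tuple as a list of blocks, one for each group.

A \emph{gate} has $2d$ indices of its own, two per mode. It consists of four tuples:
\[
\begin{array}{ll}
d\text{ odd:}&(x_1,x_2,x_3),\ (x_1,y_2,y_3),\ (y_1,x_2,y_3),\ (y_1,y_2,x_3);\\[2pt]
d\text{ even:}&(x_1,x_2,x_3,x_4),\ (x_1,x_2,y_3,y_4),\ (y_1,y_2,x_3,x_4),\ (y_1,y_2,y_3,y_4).
\end{array}
\]
The first three are its \emph{inputs}, and the last is its \emph{output}.

A \emph{wire} joins a tuple $\gamma=(x_i)_i$ of one gate to a tuple $\gamma'=(y_i)_i$ of another. It has $d$ indices of its own, forming blocks $z_i$, and it consists of two quadruples. For odd $d$ they are
\[
\{\gamma,\ \mu,\ (x_1,z_2,z_3),\ (y_1,x_2,z_3)\},\qquad
\{\mu,\ \gamma',\ (z_1,z_2,y_3),\ (z_1,y_2,x_3)\},
\]
where $\mu=(y_1,z_2,x_3)$. For even $d$ they are
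\begin{gather*}
\{\gamma,\ \mu,\ (x_1,x_2,z_3,z_4),\ (z_1,z_2,x_3,x_4)\},\\
\{\mu,\ \gamma',\ (y_1,z_2,z_3,y_4),\ (z_1,y_2,y_3,z_4)\},
\end{gather*}
where $\mu=(z_1,z_2,z_3,z_4)$. The four tuples other than $\gamma,\mu,\gamma'$ are the \emph{links} of the wire. We refer to gates and to these quadruples as \emph{quads}.

Two modes are \emph{crossing} if they lie in different groups ($d$ odd), or if they lie in groups $1,3$ or in groups $2,4$ ($d$ even). The following facts can be read off from the definitions.
\begin{enumerate}[label=(F\arabic*)]
\item Every quad is a generalized square, and a square if $d$ is even.
\item Any set of more than $d/2$ modes contains a crossing pair. Restricted to a crossing pair, the tuples of a quad are the edges of a $4$-cycle.
\item The four links of a wire sum to $\gamma+\gamma'$. The sum of a nonempty proper subset of them contains one of the wire's own indices.
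\end{enumerate}
For (F3), note that each block $z_i$ lies in exactly two links, and these pairs connect all four links.

Free groups are residually finite. So there is a finite group $\Gamma$ with elements $\sigma_1,\sigma_2,\sigma_3$ in which no nonempty reduced word of length at most $g$ is trivial. Take a gate $(v,i)$ for each $v\in\Gamma$ and $0\le i\le3L$. For $j=1,2,3$ and $i<3L$, run a wire from the output of $(v,i)$ to input $j$ of $(v\sigma_j,i+1)$. The graph of gates and wires has no cycle of length at most $g$.

The \emph{seeds} are the outputs of the gates $(v,0)$. For each $i\in[2L,3L]$ with $i\equiv2L\pmod{b+1}$, choose one gate $(v,i)$ and attach a \emph{terminal} to it. This is a copy of its output in which one index is replaced by a new index. The mode of the replaced index cycles through $[d]$ as $i$ increases.

Let $V$ be the set of all these indices. Layer $i$ contains the own indices of the gates $(v,i)$, of the wires leaving them, and of their terminal if there is one. Each layer has at most $(5d+1)|\Gamma|$ elements. The observed tuples will be the seeds, links and terminals.

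\subsection{Short sums}
Let $\cC$ be the span of the gate tuples and the links. The bound $d$ in the next lemma is what produces the exponent $d/2$.

\begin{lemma}\label{lem:code}
Every $b$-cluster of a set in $\cC$ belongs to $\cC$. Every nonempty set in $\cC$ has at least $d$ elements.
\end{lemma}

\begin{proof}
Let $S=\Sigma F$, where $F$ consists of gate tuples and links. By (F3), we may assume that $F$ does not contain all four links of any wire. Call a wire active if it has a link in $F$. Then $S$ contains an own index of every active wire.

Split $F$ according to the components of the graph of gates and active wires. The corresponding sums are disjoint and lie in $\cC$. If a component has gates in layers $i,\dots,j$, its sum lies in these layers and meets each of $i,\dots,j-1$. So it lies in a single $b$-cluster of $S$. This proves the first claim.

Suppose $|S|<d$. The number of indices of $S$ in each mode has the parity of $|F|$, so all these numbers are even. Hence $S$ meets fewer than $d/2$ modes, and it misses a crossing pair $k,k'$. There are fewer than $d$ active wires, so each component is a tree.

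Explore one such tree from a gate. On crossing a wire, list its two quads in the order met, and then the new gate. Each listed quad after the first shares one tuple with the earlier quads, and shares no other index with them.

Consider the $4$-cycle of the last quad in modes $k,k'$. Its two vertices outside the shared tuple occur in no other listed quad, and they are not in $S$. So the three unshared tuples are either all in $F$ or all outside $F$. In the first case, add the whole quad to $F$ modulo $2$. This removes them and keeps the sum. Continue backwards through the list. At the first quad, what remains is empty or the whole quad. So every component has empty sum, and $S=\emptyset$.
\end{proof}

Let $\cR$ consist of the sets $\Sigma F$ of size at most $4D'$, where $F$ is a family of at most $b$ links and terminals. Seeds are not allowed here.

\begin{lemma}\label{lem:local}
$\cR$ is a local system at level $D'$. Every nonempty relation has at least $d$ elements.
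\end{lemma}

\begin{proof}
We first show that a family $F$ of at most $g$ links and terminals, with sum $S$, satisfies
\begin{equation}\label{eq:expand}
|F|\le51|S|.
\end{equation}
Call a wire full if all its links are in $F$, and partial if only some are. Each partial wire and each terminal in $F$ has an own index in $S$. Together they account for at most $3|S|$ members of $F$.

Mark a gate if it has an index in $S$, is an end of a partial wire, or carries a terminal in $F$. At most $2|S|$ gates are marked. The full wires form a forest. At an unmarked gate, the end tuples of the full wires have empty sum. So an unmarked gate is not a leaf, and if one full wire enters it then three do. A forest has no more vertices of degree at least $3$ than leaves. Hence at most $4|S|$ gates are entered by full wires, and there are at most $12|S|$ full wires. This proves \eqref{eq:expand}.

Property (R1) follows from \eqref{eq:expand}, because $g=2b$ and $b=51\cdot4D'$. For (R2), let $|F|\le b$ and split $F$ into classes connected through shared indices. Each class has diameter at most $b$, and the sums of the classes are disjoint. So each $b$-cluster of $\Sigma F$ is the sum of a subfamily.

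For the last claim, consider one class with nonempty sum $R$. It contains at most one terminal, since terminals are more than $b$ apart. If it contains none, Lemma~\ref{lem:code} applies. Otherwise it consists of a family $F'$ of links and a terminal attached to an output $\gamma$. Let $R'=\Sigma F'+\gamma\in\cC$. Then $R$ differs from $R'$ in two indices, one of which is new, so $|R|\ge|R'|$. If $R'$ were empty, then $F'$ would have no partial wire and so would have even size. But an even number of tuples cannot sum to the tuple $\gamma$. Hence $|R'|\ge d$.
\end{proof}

Let $\Phi$ be the pseudomoment vector of level $D'$ given by Proposition~\ref{prop:amplify}. Let $\cC^+$ be the span of $\cC$ and the terminals, so that $\cR\subseteq\cC^+$. We call a set $S$ of size at most $2D'$
\begin{itemize}
\item \emph{$j$-early} if $S\in\cC^+$ and $S^*$ lies in layers $<j$;
\item \emph{heavy} if each of its $b_2$-clusters has at least $d$ elements.
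\end{itemize}
Put $L'=L+2D'b_2+b_1$. For large $m$ we have $L'+b_1\le2L$.

\begin{lemma}\label{lem:early}
\begin{enumerate}[label=(\roman*)]
\item Every $2L$-early set is heavy.
\item A sum of at most three $L'$-early sets, each of size at most $s_0$, is $2L$-early.
\item If $S$ is $L'$-early, $S'$ is $L$-early, and both have size at most $s_0$, then $S+S'$ is $L'$-early.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $S^*\in\cC^+$ contains no new index of a terminal, so $S^*\in\cC$. Let $P$ be a $b_2$-cluster of $S$. By Lemma~\ref{lem:reduced}(iii), $P^*$ is a union of $b$-clusters of $S^*$. If $P^*\ne\emptyset$, Lemma~\ref{lem:code} gives $|P|\ge|P^*|\ge d$. Otherwise $P$ is a relation, and Lemma~\ref{lem:local} applies.

(ii) This follows from Lemma~\ref{lem:reduced}(i) and (iv).

(iii) We reduce the $b_2$-clusters of $S^*+S'^*$ separately. A cluster that meets a layer $<L$ lies in layers $<L+2D'b_2$, so its reduced form lies in layers $<L'$. Any other cluster is a subset of $S^*$, and is already reduced.
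\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Send each $v\in V$ of mode $k$ to an independent uniform index $\pi(v)\in\{k\}\times[m]$. Extend $\pi$ additively to sets, so that repeated images cancel in pairs. Tuples are sent to tuples. Let $\Omega$ be the set of images of the seeds, links and terminals. We show that each required property holds with probability $1-o(1)$.

\emph{Collisions.} A heavy set of size $s$ has at most $s/d$ clusters, and there are $O(L)$ choices for each. So there are $O(m^{s(1/2-\eta)})$ such sets. If $|\pi(S)|\le q$, then at least $(s-q)/2$ elements of $S$ repeat an earlier image, which has probability $O(m^{-(s-q)/2})$. Therefore
\begin{equation}\label{eq:count}
\EE\,\#\{S\text{ heavy}:|S|=s,\ |\pi(S)|\le q\}=O(m^{q/2-\eta s}).
\end{equation}
Taking $q=\eta s$ shows that, with probability $1-o(1)$, all heavy sets satisfy $|\pi(S)|\ge\eta|S|$. Assume this from now on. By Lemma~\ref{lem:early}(i), every $2L$-early set then satisfies
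\begin{equation}\label{eq:lift}
|\pi(S)|\le2D\ \Longrightarrow\ |S|\le s_0,\qquad\pi(S)=\emptyset\ \Longrightarrow\ S=\emptyset.
\end{equation}

\emph{The pseudomoments.} For $A\subseteq[d]\times[m]$ with $|A|\le2D$, define
\[
\Psi(A)=\begin{cases}\Phi(S)&\text{if }A=\pi(S)\text{ for an $L$-early set }S,\\0&\text{if there is no such set.}\end{cases}
\]
The set $S$ is unique by \eqref{eq:lift} and Lemma~\ref{lem:early}(ii). In particular $\Psi(\emptyset)=1$.

Join two sets $A,A'$ of size at most $D$ if $A+A'$ is the image of an $L$-early set. The moment matrix of $\Psi$ is block diagonal over the components of this graph. Fix a component and a set $A_0$ in it.

We claim that each $A$ in the component has an $L'$-early set $S_A$ with $\pi(S_A)=A+A_0$ and $|S_A|\le s_0$. Start from $S_{A_0}=\emptyset$ and follow a path, adding the $L$-early set of each edge. After each step, Lemma~\ref{lem:early}(iii) shows that the sum is $L'$-early, and \eqref{eq:lift} restores the size bound.

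Now take $A,A'$ in the component. If $A+A'=\pi(S)$ for an $L$-early $S$, then $S+S_A+S_{A'}$ is $2L$-early and has empty image. So $S=S_A+S_{A'}$. If there is no such $S$, then $S_A+S_{A'}$ is not $L$-early, and $\Phi$ vanishes on it. In both cases
\[
\Psi(A+A')=\Phi(S_A+S_{A'}).
\]
Thus each block is a principal submatrix of the moment matrix of $\Phi$, and $\Psi$ is a pseudomoment vector of level $D$.

\emph{Property (c).} Links and terminals are relations, so they are $L$-early and their images have $\Psi=1$. Seeds lie in $\cC$ and in layer $0$. They are $L$-early for large $m$, and Proposition~\ref{prop:amplify}(b) applies to them.

\emph{Property (d).} If $\beta$ is not isolated, then $\beta$ or some $\beta+\gamma$ is the image of a nonempty heavy set. A given set of size $2j$ has the form $\beta+\gamma$ for at most $2^jm^{d-j}$ tuples $\beta$. By \eqref{eq:count}, the expected number of such $\beta$ is
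\[
O(m^{d/2})+\sum_{j=1}^dO(m^{d-j}m^{j-\eta})=O(m^{d-\eta}).
\]
Markov's inequality gives (d).

\emph{Property (a).} By (F1), the image of a quad is either a generalized square (a square for even $d$) or consists of two pairs of equal tuples. In both cases, once three of its tuples are propagated, so is the fourth. Starting from the seeds and going layer by layer, we obtain the images of all gate tuples.

Consider a terminal $\alpha$ that differs from its output $\gamma$ in mode $k$. Let $i,i'$ be the $k$-th coordinates of $\pi(\gamma),\pi(\alpha)$. Using a square with these two tuples, we can exchange $i$ and $i'$ in mode $k$ of any propagated tuple. The pairs $(i,i')$ are independent and uniform. Since $L\ge\lfloor m^{1.2}\rfloor$, each mode has at least $m^{1.1}$ of them for large $m$. With probability $1-o(1)$ they form a connected graph on $[m]$ in every mode, and then propagation reaches all of $\NN$.

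\emph{Property (b).} The images of the terminals are independent uniform tuples. So (b) follows from the next lemma, proved in Appendix~\ref{app}. \qed

\begin{lemma}\label{lem:cond}
There is $\kappa=\kappa(d)$ such that $M\ge m^{1.1}$ independent uniform tuples form a $\kappa$-conditioned mask with probability $1-o(1)$.
\end{lemma}

\section{Lower bounds for exact and noisy completion}

In this section we return to the two SDPs. We first turn nearly feasible pseudomoments into an exactly feasible matrix. We then prove Theorems~\ref{thm:noisy} and~\ref{thm:main}.

\subsection{Exact feasibility}
A \emph{$(U,\delta)$-witness} for $\Omega$ is a matrix $\bZ$ that is feasible for \eqref{eq:E} with the all-ones tensor and satisfies
\[
Z_{\beta\beta}\le\delta\quad(\beta\in U),\qquad Z_{\beta\beta}\le1+\delta\quad(\beta\notin U).
\]

\begin{lemma}\label{lem:witness}
Let $\Psi$ be a pseudomoment vector of level at least $d$, with $\Psi\ge1-\varepsilon>0$ on $\Omega$. If the tuples in $U$ are isolated, then $\Omega$ has a $(U,5N^3\sqrt\varepsilon)$-witness.
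\end{lemma}

\begin{proof}
The matrix $M=(\Psi(A+A'))$ on $\{\emptyset\}\cup\NN$ lies in $\mathcal K$ and has unit diagonal. By Cauchy--Schwarz, $|M_{\alpha A}-M_{\emptyset A}|\le\sqrt{2\varepsilon}$ for all $\alpha\in\Omega$ and all $A$. The set $U$ is disjoint from $\Omega$, and its rows vanish off the diagonal. Set their diagonal entries to zero. Then $M$ still lies in $\mathcal K$ and satisfies the same inequalities.

Consider the equivalence relation on unordered positions generated by the square constraints and by $\{\alpha,A\}\sim\{\emptyset,A\}$ for $\alpha\in\Omega$. There are at most $N^2$ positions, so $M$ varies by at most $\zeta=N^2\sqrt{2\varepsilon}$ on each class. Replace $M$ on each class by one of its values there, choosing $1$ on the class of $\{\emptyset,\emptyset\}$. The resulting matrix $\bZ$ satisfies all linear constraints. Its diagonal entries outside $\Omega$ are unchanged, because their classes are singletons.

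The Schur complement $Z-zz^T$ has zero rows on $\Omega$. It differs entrywise by at most $3\zeta$ from the Schur complement of $M$, which is positive semidefinite. So adding $3N\zeta\le5N^3\sqrt\varepsilon$ to the diagonal of $Z$ outside $\Omega$ makes $\bZ\succeq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}}
For large $m$, Theorem~\ref{thm:hard} and Lemma~\ref{lem:witness} give a $(U,\delta)$-witness $\bZ$. Let $\bX'$ be the entrywise product of $\bX$ and $\bZ$. It lies in $\mathcal K$ by the Schur product theorem. It has the same $x_\alpha$ and $X_{\alpha\alpha}$ as $\bX$ for $\alpha\in\Omega$. So it is feasible and has the same penalty term, which is nonnegative. Since $z_\beta^2\le Z_{\beta\beta}$, the second statement follows.

Optimality of $\bX$ gives $\sum_\beta w_\beta X_{\beta\beta}(Z_{\beta\beta}-1)\ge0$. Hence
\[
\sum_{\beta\in U}w_\beta X_{\beta\beta}\le\delta\sum_{\beta\in\NN}w_\beta X_{\beta\beta},
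\]
which implies the first statement. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bounds follow from Proposition~\ref{prop:upper}. For the lower bounds, apply the last inequality to the all-ones matrix. It shows that any mask with a $(U,\delta)$-witness satisfies
\begin{equation}\label{eq:W}
\WW(\Omega)\ge\frac{|U|}{\delta N}.
\end{equation}
Since $\eta$ can be arbitrarily small, Theorem~\ref{thm:hard} and Lemma~\ref{lem:witness} settle GS-propagation for all $d$, and S-propagation for even $d$. Two cases remain.

\emph{S-propagation for odd $d\ge5$.} Take the mask $\Omega'$ of order $d-1$ from Theorem~\ref{thm:hard}, a $(U',\delta)$-witness $\bZ'$ for it, and $\alpha_0\in\Omega'$. Let
\[
\Omega=(\Omega'\times\{1\})\cup(\{\alpha_0\}\times[m]).
\]
Squares fill the first slice, and then all other slices. Setting $z_{(\beta,i)}=z'_\beta$ and $Z_{(\beta,i),(\gamma,j)}=Z'_{\beta\gamma}$ gives a $(U'\times[m],\delta)$-witness. Now \eqref{eq:W} gives the exponent $(d-1)/2$.

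\emph{S-propagation for $d=3$.} Here no hashing is needed. Take $\Gamma,\sigma_1,\sigma_2,\sigma_3$ as before with $g=48$, and let $J=\lfloor m/|\Gamma|\rfloor$. For $0\le i<3J$, layer $i$ has indices $(v,i)$, $v\in\Gamma$, of mode $1+(i\bmod3)$. Add $m-J|\Gamma|$ extra indices to each of the layers $0,1,2$, so that each mode has $m$ indices. Observe the tuples
\[
o(v,i)=\{(v\sigma_1,i),\ (v\sigma_2,i+1),\ (v\sigma_3,i+2)\},\qquad v\in\Gamma,\ \ 0\le i\le3J-3.
\]
Let $\alpha_0$ be one of the tuples $o(v,0)$. For each index outside $\alpha_0$ that lies in layer $0$ or $1$, or is extra, also observe the tuple obtained by substituting it into $\alpha_0$.

Add the indices outside $\alpha_0$ in order of layers. Each comes with exactly one observation whose other two indices are already present. So $|\Omega|=3m-2$, the dimension of the set of rank-one tensors. If the product of the indices added so far has been propagated, squares through the new observation extend this product by the new index. Hence $\Omega$ satisfies S-propagation.

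A cycle through $j$ tuples $o(v,i)$ in the tuple--index incidence graph gives a trivial reduced word of length $2j$. So a family $F$ of $1\le j\le24$ such tuples has an acyclic incidence graph. It covers at least $2j+1$ indices with $3j$ incidences, and therefore $|\Sigma F|\ge j+2$. As in Lemma~\ref{lem:local}, the sums with $|F|\le12$ and $|\Sigma F|\le12$ form a local system with $D=3$ and $b=24$. Its nonempty relations have at least three elements. Proposition~\ref{prop:amplify}, with $L=J$, gives $\Phi\ge1-e^{-c'm}$ on $\Omega$ for some $c'>0$ and all large $m$.

Let $U$ consist of the tuples whose indices lie in layers $\ge2J$ and are pairwise more than $6b_2$ apart. Then $|U|=(1/27-o(1))N$. Let $\beta\in U$, and let $A$ be empty or another tuple. The set $\beta+A$ has $j\ge1$ indices of $\beta$ and at most $j$ others. The $j$ indices lie in different $b_2$-clusters, so one of these clusters has at most two elements. It is not a relation, so its reduced form is nonempty, and lies in layers $\ge J$ for large $m$. By Lemma~\ref{lem:reduced}(iii) and Proposition~\ref{prop:amplify}(c), $\Phi(\beta+A)=0$. Thus the tuples of $U$ are isolated. Lemma~\ref{lem:witness} and \eqref{eq:W} give $\WW(\Omega)\ge e^{cm}$. \qed

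\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:cond}}
We use the matrix Bernstein inequality \cite{Tro}. If $Y_i$ are independent centered symmetric $n\times n$ matrices with $\|Y_i\|_2\le a$ and $\|\sum_i\EE Y_i^2\|_2\le v$, then
\[
\Pr\Bigl[\bigl\|\textstyle\sum_iY_i\bigr\|_2\ge t\Bigr]\le2n\exp\Bigl(-\frac{t^2}{2v+2at/3}\Bigr).
\]

Let $e_\alpha\in\mathbb R^{dm}$ be the indicator vector of a tuple, and let $Y=\frac mM\sum e_\alpha e_\alpha^T$, summed over the sample. Let $P_0$ be the orthogonal projection onto constant vectors, and $P_1$ the one onto vectors constant on each mode. Then $\bar Y=\EE Y=I-P_1+dP_0$. Apply the inequality with $a=dm/M$ and $v=d^2m/M$. With probability $1-o(1)$,
\[
\|Y-\bar Y\|_2\le m^{-1/30}.
\]
The diagonal entries of $Y$ are then at most $2$, so each index lies in at most $2M/m$ sampled tuples.

View a function $\theta(\beta)=\sum_k\theta_{k,\beta_k}$ as a vector in $\mathbb R^{dm}$, and suppose $|\theta(\alpha)|\le1$ on the sample. Then $\|Y\theta\|_\infty\le2$. Without changing the function, we may shift the vector so that all modes have the same mean. With $\Pi=I-P_1+P_0/d$, we then have $\Pi\bar Y\theta=\theta$. Thus
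\[
\theta=\Pi Y\theta+E\theta,\qquad E=\Pi(\bar Y-Y).
\]
In the operator norm induced by $\|\cdot\|_\infty$, we have $\|\Pi\|\le3$, $\|\bar Y\|\le d$ and $\|Y\|\le2d$, so $\|E\|\le9d$. Since $\|\Pi\|_2\le1$, we also have $\|E^{16}\|\le\sqrt{dm}\,m^{-16/30}\le1/2$ for large $m$. Iterating the identity sixteen times gives
\[
\|\theta\|_\infty\le6\sum_{j=0}^{15}(9d)^j+\tfrac12\|\theta\|_\infty.
\]
So $\kappa=12d\sum_{j=0}^{15}(9d)^j$ works. \qed

\end{document}
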